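# An entropy condition for the asymptotic optimality of the nearest neighbor density procedure with countably many groups

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with nonparametric discrimination among countably many groups $\Pi_1,\Pi_2,\dots$. Let $(X,\theta)$ take values in $R^p\times\{1,2,\dots\}$, with

$$P(\theta=i)=q_i>0,\qquad i=1,2,\dots,$$

and let $X$ have density $f_i$ given $\theta=i$. Put $g_i=q_if_i$ and $f=\sum_i g_i$. The training sample $Z^n$ consists of the first $n$ terms of a sequence of independent copies of $(X,\theta)$. Assigning a member of $\Pi_i$ to $\Pi_j$ costs $C(j|i)$. Throughout the paper the costs are bounded, and are scaled so that

$$C(i|i)=0,\qquad 0<C(j|i)\le 1\quad (j\ne i). \tag{1.1}$$

The expected cost of misclassification (ECM) of a procedure $\hat\theta$ is $\int D_{\hat\theta(x)}(x)\,dx$, where $D_j=\sum_i C(j|i)g_i$. Its infimum is the Bayes ECM

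$$R^*=\int\inf_j D_j(x)\,dx. \tag{1.2}$$

A classical approach, going back at least to Patrick and Fischer [11], replaces each $f_i$ by a nearest neighbor (N. N.) density estimator [8]. For finitely many groups, Greblicki [4] showed that almost everywhere consistency of the density estimators makes the ECM converge to $R^*$. For two groups with arbitrary costs, Li [7] proved almost sure convergence for the N. N. procedure, assuming square integrable densities and numbers of neighbors which are $o(n)$ and grow faster than $\log n$.

For countably many groups, universally consistent procedures of other kinds are known; see Hanneke et al. [5] for equal costs. Procedures based on kernel density estimators extend at once, because the estimate of $g_i$ has integral equal to the sample frequency of $\Pi_i$, so that the rare groups together have little weight. The N. N. estimator, however, has infinite integral. This raises a question which we have not found in the literature: can the rare groups, whose total probability is arbitrarily small, outweigh a common group?

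We show that the answer depends on entropy. For a given prior, the N. N. procedure is asymptotically optimal for all densities and all bounded costs if and only if $\sum q_i\log(1/q_i)<\infty$. For a given cost matrix with finitely many distinct values, we obtain a necessary and sufficient condition in terms of entropies relative to that matrix. Neither condition depends on the dimension, or on the numbers of neighbors within the usual range (2.1).

Two further results hold for all priors and bounded costs, provided that no group is estimated from a single neighbor. Finite mutual information between $X$ and $\theta$ is then sufficient. Moreover, if the number of neighbors is a fixed power of the group size, the mean ECM converges to $R^*$ in logarithmic average, with no condition on the densities.

## 2. Main Results

We begin with the procedure. For each $i$, let $k_i(l)$, $l=0,1,\dots$, be a nondecreasing sequence of integers such that

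$$0\le k_i(l)\le l,\qquad \lim_{l\to\infty}k_i(l)=\infty,\qquad \lim_{l\to\infty}k_i(l)/l=0. \tag{2.1}$$

No uniformity in $i$ is required. Let $n_i$ be the number of observations from $\Pi_i$ in $Z^n$, and put $q_{ni}=n_i/n$ and $k_{ni}=k_i(n_i)$. Let $V_{ni}(x)$ be the volume of the smallest closed ball with center $x$ which contains at least $k_{ni}$ of these observations. The N. N. estimators of $f_i$ and $g_i$ are

$$f_{ni}(x)=\frac{k_{ni}}{n_iV_{ni}(x)},\qquad g_{ni}(x)=q_{ni}f_{ni}(x)=\frac{k_{ni}}{nV_{ni}(x)}.$$

Both are taken to be $0$ when $k_{ni}=0$. Thus a group may be left out until it has been observed any prescribed number of times.

Put $D_{nj}=\sum_iC(j|i)g_{ni}$. The N. N. procedure is any $\hat\theta_n$, measurable in $(x,Z^n)$, such that outside the sample points

$$D_{n,\hat\theta_n(x)}(x)\le\inf_jD_{nj}(x)+1/n. \tag{2.2}$$

The term $1/n$ allows for an infimum which is not attained. The ECM given $Z^n$ is

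$$L_n=\int D_{\hat\theta_n(x)}(x)\,dx.$$

**Definition.** Let $\Gamma(a,j)=\{i: C(j|i)<C(a|i)\}$ be the set of groups for which the decision $j$ is cheaper than the decision $a$. The *entropy against $a$* is

$$H_a=\inf\Big\{\sum_iq_i\log\frac1{t_i}\ :\ 0<t_i\le1,\ \sum_{i\in\Gamma(a,j)}t_i\le1\ \text{ for every } j\Big\}. \tag{2.3}$$

This is the entropy of $(q_i)$ with respect to a convex corner in the sense of Csiszár, Körner, Lovász, Marton and Simonyi [1], here on a countable set. The choice $t_i=q_i$ shows that $H_a\le H(\theta)=\sum_i q_i\log(1/q_i)$.

**THEOREM 1.** *Fix the prior, costs satisfying* (1.1), *and sequences satisfying* (2.1).

(i) *If $H_a<\infty$ for every $a$, then $L_n\to R^*$ a.s. for all densities $f_1,f_2,\dots$.*

(ii) *Suppose that the costs take finitely many values and that $H_a=\infty$ for some $a$. Then there are densities $f_i$, each bounded, carried by disjoint subsets of a bounded set, such that*

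$$\limsup_{n\to\infty}P(\hat\theta_n(X)\ne a\mid\theta=a,Z^n)=1\qquad a.s.$$

*For these densities $R^*=0$, while $\limsup L_n>0$ a.s. and $\limsup EL_n>0$.*

**COROLLARY.** *Fix the prior and sequences satisfying* (2.1).

(a) *$L_n\to R^*$ a.s. for all densities and all costs* (1.1) *if and only if $H(\theta)<\infty$.*

(b) *Divide the groups into at least two families, and let $\tau(i)$ be the family of $\Pi_i$. Let an error cost $1/2$ within a family and $1$ between families. Then $L_n\to R^*$ a.s. for all densities if and only if the conditional entropy $H(\theta\mid\tau(\theta))$ is finite.*

If every family has one member, (b) shows that equal costs never cause failure. On the other hand, take two families and $q_i$ proportional to $1/(i\log^2(i+1))$. Then, whatever sequences (2.1) are used, the procedure fails for some perfectly separable groups.

The next two theorems limit the extent of this failure.

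**THEOREM 2.** *Assume* (1.1), (2.1), *and $k_i(l)\ne1$ for all $i$ and $l$. If*

$$I(X;\theta)=\sum_iq_i\int f_i\log(f_i/f)\,dx<\infty,$$

*then $L_n\to R^*$ a.s.*

**THEOREM 3.** *Let $0<\alpha<1$. For every $i$, let $k_i(0)=k_i(1)=0$ and $k_i(l)=\lceil l^\alpha\rceil$ for $l\ge2$. Then, for all priors, all densities and all costs* (1.1),

$$\lim_{T\to\infty}\frac1{\log T}\sum_{n=1}^T\frac{EL_n-R^*}{n}=0.$$

Under the assumptions of Theorem 3, the sample sizes with $EL_n>R^*+\varepsilon$ therefore have logarithmic density zero for each $\varepsilon>0$. By Theorem 1 there may still be infinitely many of them. An example at the end of the paper shows that Theorems 2 and 3 both become false if $k_i(1)=1$ is allowed. For an individual cost matrix with infinitely many values, we prove only the sufficiency in Theorem 1.

The analytic idea behind Theorem 1 (i) comes from the lemma of Stein and Weiss [13] on adding functions of weak type with coefficients of finite entropy; see also Kalton [6] on its sharpness. Our proof adapts their truncation to the sets $\Gamma(a,j)$. The main work is the converse, where the extremal behavior has to be produced by N. N. estimators from one fixed distribution, with the numbers of neighbors given in advance.

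## 3. The Proofs of the Theorems

We use five lemmas. Write $|A|$ for the volume of $A\subset R^p$ and $S(x,v)$ for the closed ball with center $x$ and *volume* $v$. Let $N_i(x,v)$ be the number of observations from $\Pi_i$ in this ball. For $h\ge0$, the maximal function $Mh(x)=\sup_v v^{-1}\int_{S(x,v)}h$ satisfies the Hardy–Littlewood inequality ([12], Chapter I)

$$|\{Mh>\lambda\}|\le 5^p\lambda^{-1}\int h\,dx. \tag{3.1}$$

**LEMMA 3.1.** *For every sample and every $t>0$, we have $|\{g_{ni}\ge t\}|\le q_{ni}/t$.*

*Proof.* We may assume $k_{ni}\ge1$. Then

$$g_{ni}(x)\ge t\iff N_i\big(x,k_{ni}/(nt)\big)\ge k_{ni}. \tag{3.2}$$

Now use $\int N_i(x,v)\,dx=n_iv$ and Markov's inequality. ∎

The next lemma combines the comparison method of Moore and Yackel [10] with a theorem of Devroye [2]. That theorem states that a kernel estimator based on $l$ observations, with a probability density as kernel and with bandwidth $b_l\to0$, $lb_l^p\to\infty$, converges a.s. in $L_1$ for every density.

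**LEMMA 3.2.** *With probability one, $g_{ni}\to g_i$ in Lebesgue measure for every $i$.*

*Proof.* The successive observations from $\Pi_i$ are i.i.d. with density $f_i$, and $q_{ni}\to q_i$ a.s. Fix $t>0$. For large $n$ put $v=k_i(n_i)/(n_it)$ and $h_n(x)=N_i(x,v)/(n_iv)$. Devroye's theorem gives $\int|h_n-f_i|\to0$ a.s. Since $\{f_{ni}\ge t\}=\{h_n\ge t\}$,

$$|\{f_{ni}\ge t,\ f_i\le t-\varepsilon\}|+|\{f_{ni}<t,\ f_i\ge t+\varepsilon\}|\le\varepsilon^{-1}\int|h_n-f_i|\,dx\to0\quad a.s.$$

Applying this to the positive multiples $t$ of $\varepsilon$ up to $K+2\varepsilon$, we get $|\{|f_{ni}-f_i|>2\varepsilon,\ f_i\le K\}|\to0$ a.s. Finally, $|\{f_i>K\}|\le1/K$. ∎

**LEMMA 3.3.** *For each $\varepsilon>0$ there are an integer $K\ge1$ and a bounded set $B$, with $Mf\le K$ on $B$, such that for all $m$ and $n$*

$$0\le L_n-R^*\le2\varepsilon+\sum_{i>m}q_i+\xi_{nm}+K\int_B\min(1,Y_{nm})\,dx. \tag{3.3}$$

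*Here $0\le\xi_{nm}\le1$, $\xi_{nm}\to0$ a.s. as $n\to\infty$, and*

$$Y_{nm}=\max_{a\le K}\ \sup_j\sum_{i>m,\ i\in\Gamma(a,j)}g_{ni}.$$

*Proof.* Let $B$ be the set where $\|x\|$, $f(x)$ and $Mf(x)$ are at most $K$ and $\min_{a\le K}D_a\le\inf_jD_j+\varepsilon f$. As $K\to\infty$, these sets increase to almost all of $R^p$. Choose $K$ with $\int_{B^c}f\le\varepsilon$.

For $x\in B$, let $a\le K$ attain the minimum and let $j=\hat\theta_n(x)$. By (2.2),

$$\begin{aligned}D_j-D_a&\le\frac1n+\sum_i\{C(a|i)-C(j|i)\}(g_{ni}-g_i)\\&\le\frac1n+\sum_{i\le m}|g_{ni}-g_i|+\sum_{i>m}g_i+Y_{nm}.\end{aligned}$$

Since $0\le D_j\le f$ for all $j$, integration gives (3.3) with

$$\xi_{nm}=\int\min\Big(f,\ \frac1n+\sum_{i\le m}|g_{ni}-g_i|\Big)dx.$$

This tends to $0$ a.s. by Lemma 3.2 and dominated convergence. ∎

**LEMMA 3.4.** *Suppose that $H_a=\infty$, and let $m\ge1$ and $\Lambda_0>0$. There are a set $J=\{m+1,\dots,m'\}$, numbers $t_i>0$ $(i\in J)$, finitely many sets $\Gamma_u=\Gamma(a,j_u)\cap J$, and numbers $\lambda_u>0$ such that*

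$$\sum_{i\in\Gamma_u}t_i=1,\qquad\sum_{u:\,i\in\Gamma_u}\lambda_ut_i\le q_i,\qquad\sum_u\lambda_u\le1, \tag{3.4}$$

$$h_u:=\sum_{i\in\Gamma_u}t_i\log\frac1{t_i}>0,\qquad\Lambda:=\sum_u\lambda_uh_u>\Lambda_0.$$

*Proof.* Minimize $\sum_{i\in J}q_i\log(1/t_i)$ subject to $0<t_i\le1$ and $\sum_{i\in\Gamma}t_i\le1$, where $\Gamma$ runs over the finitely many sets $\Gamma(a,j)\cap J$. The minimum $\Lambda(m')$ is attained.

Suppose that $\Lambda(m')\le\Lambda_0$ for all $m'$. The minimizers satisfy $t_i\ge e^{-\Lambda_0/q_i}$. A diagonal subsequence and Fatou's lemma then give positive weights $(t_i)_{i>m}$ which satisfy the constraints and have $\sum_{i>m}q_i\log(1/t_i)\le\Lambda_0$. Halving them and putting $t_i=1/(2m)$ for $i\le m$ shows that $H_a<\infty$, a contradiction.

Hence $\Lambda(m')>\Lambda_0$ for some $m'$. The Kuhn–Tucker conditions at the minimizer are

$$q_i=t_i\Big(\beta_i+\sum_{\Gamma\ni i}\lambda_\Gamma\Big),\qquad\beta_i\ge0,\quad\lambda_\Gamma\ge0,$$

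where $\beta_i=0$ unless $t_i=1$, and $\lambda_\Gamma=0$ unless $\sum_{i\in\Gamma}t_i=1$. Summing over $i$ gives $\sum\lambda_\Gamma\le1$. Multiplying by $\log(1/t_i)$ before summing gives

$$\Lambda(m')=\sum_\Gamma\lambda_\Gamma\sum_{i\in\Gamma}t_i\log(1/t_i).$$

Retain the sets $\Gamma$ whose terms in this sum are positive. ∎

**LEMMA 3.5.** *Let $t_i$ be finitely many positive numbers with sum $1$ and with $h=\sum t_i\log(1/t_i)>0$. If the $U_i$ are independent and uniform on $(0,1)$, then*

$$P\Big(\sum_i t_i/U_i<h/2\Big)\le1/h.$$

*Proof.* The variable $\min(1,t_i/U_i)$ has mean $t_i+t_i\log(1/t_i)$ and second moment at most $2t_i$. The sum of these variables has mean $1+h$ and variance at most $2$. Chebyshev's inequality gives the bound $2/(1+h/2)^2\le1/h$. ∎

**The proof of Theorem 1 (i).** Take $K$ and $B$ from Lemma 3.3. For each $a\le K$ choose weights in (2.3) with finite sum $\sum q_i\log(1/t_i)$, and let $t_i$ be their minimum over $a\le K$. Then $(t_i)$ satisfies the constraints for all $a\le K$, and $\sum q_i\log(1/t_i)<\infty$.

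For $0<\gamma<1$ we have $\min(1,g_{ni})\le\gamma t_i+\int_{\gamma t_i}^1 1\{g_{ni}\ge t\}\,dt$. Therefore

$$\min(1,Y_{nm})\le\gamma+\sum_{i>m}\int_{\gamma t_i}^1 1\{g_{ni}\ge t\}\,dt,$$

and Lemma 3.1 gives

$$\int_B\min(1,Y_{nm})\,dx\le\gamma|B|+\sum_{i>m}q_{ni}\log\frac1{\gamma t_i}.$$

The last sum is an average of $n$ i.i.d. integrable variables, so it converges a.s. to $\sum_{i>m}q_i\log(1/(\gamma t_i))$. In (3.3), let $n\to\infty$, then $m\to\infty$, then $\gamma\to0$, and finally $\varepsilon\to0$. ∎

**The proof of Theorem 1 (ii).** The group $\Pi_a$ will occupy most of the cube $Q=(0,1)^p$. Rare groups will lie in tiny clusters, each just heavy enough to supply the required number of neighbors at one particular sample size.

Let $\delta$ be the least positive difference between two values of the cost. Let $\omega$ be the volume of the unit ball, and put $\gamma=1/(16\omega p^{p/2})$ and $\varepsilon_r=2^{-r-1}$. Fix disjoint balls $O_i$ $(i\ne a)$ in a bounded set, all at distance at least $\omega^{-1/p}$ from $Q$. For $i<a$, let $f_i$ be uniform on $O_i$.

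We construct integers $a=m_0<m_1<\cdots$ and sample sizes $\nu_1<\nu_2<\cdots$. Stage $r$ defines $g_i$ for $m_{r-1}<i\le m_r$. Each such $g_i$ is carried by $O_i$ and by finitely many closed balls in $Q$, called clusters. We write $F_r$ for the union of the clusters of the first $r$ stages, with $F_0=\emptyset$. Steps 1–3 describe stage $r$, and in them $\varepsilon=\varepsilon_r$.

*Step 1: dividing the cube.* Apply Lemma 3.4 with $m=m_{r-1}$, and with $\Lambda_0$ so large that

$$\Lambda\ge1/\varepsilon,\qquad\delta\gamma\Lambda>3+1/\varepsilon. \tag{3.5}$$

Cut $Q$ along the first coordinate into open slabs $Q_u$ of volumes $e_u=\lambda_uh_u/\Lambda$. The sets $G_u=Q_u\setminus F_{r-1}$ are open. Choose $\Delta>0$ so that the sets $G_u'=\{x:\operatorname{dist}(x,G_u^c)>\Delta\}$ satisfy $\sum_u|G_u\setminus G_u'|\le\varepsilon$.

*Step 2: choosing the sample size.* Let $s$ be the number of elements of $J$, and take $\sigma>1$ with $\sigma^{2s}<2$. The function $\Phi(y)=\prod_{i\in J}k_i(\lfloor yq_i\rfloor)$ satisfies $1\le\Phi(y)\le y^s$ for large $y$. Hence there are arbitrarily large $y$ with $\Phi(\sigma^2y)\le2\Phi(y)$, for otherwise iteration would contradict the upper bound. For such $y$ put

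$$n=\lceil\sigma y\rceil,\qquad\kappa_i=k_i(\lfloor yq_i\rfloor),\qquad d_{iu}^{\,p}=\frac{8\kappa_ih_u}{n\Lambda t_i}\quad(i\in\Gamma_u).$$

Every factor of $\Phi$ is nondecreasing, so $\kappa_i\le k_{ni}\le2\kappa_i$ whenever $yq_i\le n_i\le\sigma^2yq_i$. As $y\to\infty$, the latter event has probability tending to $1$, while $\kappa_i\to\infty$ and $d_{iu}\to0$. We can therefore fix $y$ so that $n$ exceeds all earlier sample sizes and the following hold.

- (A) With probability at least $1-\varepsilon$, we have $\kappa_i\le k_{ni}\le2\kappa_i$ for all $i\in J$.
- (B) $\sum_{i\in J}1/\kappa_i\le\varepsilon$.
- (C) For $i\in\Gamma_u$ we have $\sqrt p\,d_{iu}<\Delta$, and every translate of the lattice $d_{iu}\mathbb Z^p$ has at most $2e_u/d_{iu}^p$ points in $Q_u$.
- (D) $\sum_{i\le m'}k_i(n)/n\le\omega\Delta^p$.

None of these conditions involves the densities still to be chosen. Put $\nu_r=n$, and choose $m_r\ge m'$ with $n\sum_{i>m_r}q_i\le\varepsilon$.

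*Step 3: placing the clusters.* For each pair $(i,u)$ with $i\in\Gamma_u$, translate $d_{iu}\mathbb Z^p$ by an independent vector uniform on $[0,d_{iu}]^p$. For $x\in G_u'$ and $i\in\Gamma_u$, let $z_i(x)$ be a nearest point of this lattice. By (C) it lies in $G_u$. For fixed $x$, the variables

$$U_i(x)=\big(2\|x-z_i(x)\|_\infty/d_{iu}\big)^p,\qquad i\in\Gamma_u,$$

are independent and uniform on $(0,1)$. Call $x\in G_u'$ *good* if $\sum_{i\in\Gamma_u}t_i/U_i(x)\ge h_u/2$. By Lemma 3.5, the points of $\bigcup_uG_u'$ which are not good have expected volume at most

$$\sum_ue_u/h_u=\sum_u\lambda_u/\Lambda\le\varepsilon.$$

The lattices are a.s. pairwise disjoint. We fix translations for which they are disjoint and this volume is at most $\varepsilon$.

Around each point of the lattice $(i,u)$ lying in $G_u$, place a cluster of radius $\rho$. Take $\rho$ so small that the new clusters are disjoint, lie in their respective sets $G_u$, and have total volume at most $\varepsilon$. Let $g_i$ have mass $4\kappa_i/n$, spread uniformly, on each of its clusters. By (C), its mass in $Q_u$ is at most

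$$\frac{2e_u}{d_{iu}^p}\cdot\frac{4\kappa_i}n=\lambda_ut_i.$$

By (3.4), its total mass in $Q$ is at most $q_i$. For every $m_{r-1}<i\le m_r$, spread the unused part of the mass $q_i$ uniformly over $O_i$. This completes stage $r$.

After all stages, let $f_a$ be uniform on $A=Q\setminus\bigcup_rF_r$. We have $|A|\ge1/2$. Each density is bounded and the densities are carried by disjoint sets, so $R^*=0$.

*Step 4: the decision at $n=\nu_r$.* We use the notation of stage $r$. Apart from a set of volume at most $2\varepsilon$, every point of $A$ is a good point of some $G_u'$. Fix such a point $x$.

For $i\in\Gamma_u$, the number of observations from $\Pi_i$ in the cluster at $z_i(x)$ is binomial with mean $4\kappa_i$. By Chebyshev's inequality it is less than $2\kappa_i$ with probability at most $1/\kappa_i$. By (A), (B) and the choice of $m_r$, the following therefore hold together with probability at least $1-3\varepsilon$: the inequalities in (A) are satisfied, each of these clusters contains at least $2\kappa_i$ observations, and no group with $i>m_r$ has been observed. We work on this event.

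Since $x$ lies outside the clusters, the cluster at $z_i(x)$ is within distance $2\|x-z_i(x)\|$ of $x$. Thus $V_{ni}(x)\le\omega p^{p/2}d_{iu}^pU_i(x)$, and

$$\sum_{i\in\Gamma_u}g_{ni}(x)\ge\frac{2\gamma\Lambda}{h_u}\sum_{i\in\Gamma_u}\frac{t_i}{U_i(x)}\ge\gamma\Lambda.$$

The groups $i\le m'$ outside $\Gamma_u\cup\{a\}$ have no mass in $G_u$. By (D), their estimates $g_{ni}(x)$ sum to at most $1$. The groups $m'<i\le m_r$ lie in the balls $O_i$, so $g_{ni}(x)\le q_{ni}$, and these also sum to at most $1$. Since $C(a|i)-C(j_u|i)\ge\delta$ on $\Gamma_u$, (3.5) gives

$$D_{na}(x)-D_{nj_u}(x)\ge\delta\gamma\Lambda-2-g_{na}(x)>1+1/\varepsilon-g_{na}(x).$$

By (2.2), $\hat\theta_n(x)\ne a$ unless $g_{na}(x)\ge1/\varepsilon$. By Lemma 3.1, this last inequality holds on a set of volume at most $\varepsilon$, whatever the sample. Fubini's theorem now yields

$$E\,|\{x\in A:\hat\theta_{\nu_r}(x)=a\}|\le6\varepsilon_r.$$

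These bounds are summable, so $P(\hat\theta_{\nu_r}(X)\ne a\mid\theta=a,Z^{\nu_r})\to1$ a.s. The remaining assertions follow from $L_n\ge\delta q_aP(\hat\theta_n(X)\ne a\mid\theta=a,Z^n)$. ∎

**The proof of the Corollary.** Consider the costs in (b), and let $j\ne a$. The set $\Gamma(a,j)$ equals $\{j\}$ if $\tau(j)=\tau(a)$, and is the whole family of $j$ otherwise. By Gibbs' inequality,

$$H_a=\sum_{i:\,\tau(i)\ne\tau(a)}q_i\log\frac{P(\tau(\theta)=\tau(i))}{q_i}.$$

Hence $H_a\le H(\theta\mid\tau(\theta))\le H_a+H_b$ whenever $\tau(a)\ne\tau(b)$, and (b) follows from Theorem 1.

Sufficiency in (a) follows from $H_a\le H(\theta)$. For necessity, apply (b) with two families and use $H(\theta)\le H(\theta\mid\tau(\theta))+\log2$. ∎

For Theorems 2 and 3 we use the bound $\min(1,Y_{nm})\le\sum_{i>m}\min(1,g_{ni})$, together with

$$1\{N\ge k\}\le(2N/k-1)_+\le2N(N-1)/k^2, \tag{3.6}$$

valid for integers $N\ge0$ and $k\ge2$. For $N\le1$ all three terms in (3.6) vanish, and for $N\ge2$ we have $k(2N-k)\le N^2\le2N(N-1)$. If $N$ is binomial, the last term has mean at most $2(EN)^2/k^2$.

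**The proof of Theorem 2.** Take $K$ and $B$ from Lemma 3.3, and put $c_i=\int_BMf_i\,dx$. We first show that $\sum q_ic_i<\infty$, by the usual $L\log L$ argument.

For $\lambda>2K$ let $h=f_i1\{f_i>\lambda f/(2K)\}$. On $B$ we have $Mf_i\le\lambda/2+Mh$. By (3.1),

$$|\{x\in B:Mf_i(x)>\lambda\}|\le2\cdot5^p\lambda^{-1}\int h\,dx.$$

Integration over $\lambda$ gives

$$c_i\le2K|B|+2\cdot5^p\int f_i\log^+(f_i/f)\,dx.$$

Since $f_i\log^+(f/f_i)\le f$, we obtain $\sum q_ic_i\le2K|B|+2\cdot5^p\{I(X;\theta)+1\}<\infty$.

Next put $b_{ni}(x)=q_{ni}Mf_i(x)$ and

$$W_n=\sum_{i>m,\ k_{ni}\ge2}\int_B\int_{b_{ni}(x)+n^{-2}<t<1}\Big(\frac{2N_i(x,k_{ni}/(nt))}{k_{ni}}-1\Big)_+dt\,dx.$$

At most $n$ groups have been observed, so (3.2) and (3.6) give

$$\int_B\min(1,Y_{nm})\,dx\le|B|/n+\sum_{i>m}q_{ni}c_i+W_n.$$

Condition on the labels. The count $N_i(x,k_{ni}/(nt))$ is then binomial with mean at most $k_{ni}b_{ni}(x)/t$. By (3.6), the integrand of $W_n$ has conditional mean at most $2b_{ni}(x)^2/t^2$. The conditional mean of $W_n$ is therefore at most $2\sum_{i>m}q_{ni}c_i$.

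Moving one observation from $\Pi_i$ changes $N_i(x,v)$ by at most $1$, and only on a set of volume at most $2v$. It therefore changes $W_n$ by at most

$$\int_{n^{-2}}^1\frac2{k_{ni}}\cdot\frac{2k_{ni}}{nt}\,dt=\frac{8\log n}n.$$

By McDiarmid's inequality [9], a function of $n$ independent variables with differences bounded by $b$ exceeds its mean by $\gamma$ with probability at most $\exp\{-2\gamma^2/(nb^2)\}$. Here this bound is $\exp\{-\gamma^2n/(32\log^2n)\}$, which is summable for every $\gamma>0$. The Borel–Cantelli lemma and the strong law of large numbers give

$$\limsup_{n\to\infty}\int_B\min(1,Y_{nm})\,dx\le3\sum_{i>m}q_ic_i\qquad a.s.$$

Letting $m\to\infty$ and then $\varepsilon\to0$ in (3.3) completes the proof. ∎

**The proof of Theorem 3.** Put $w_{ni}=\int_{n^{-2}}^1|\{g_{ni}\ge t\}|\,dt$. Then

$$\int_B\min(1,Y_{nm})\,dx\le|B|/n+\sum_{i>m}w_{ni}. \tag{3.7}$$

With $\beta=1-\alpha$, we claim that for every $i$ and every $T\ge2$,

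$$\sum_{n\le T}\frac{Ew_{ni}}n\le\frac{36}\beta\,q_i\log T. \tag{3.8}$$

Note that $w_{ni}=0$ when $n_i\le1$. For $l\ge2$ put $\rho_l=k_i(l)/l$, so that $l^{-\beta}\le\rho_l\le2l^{-\beta}$. Write $\pi=\pi(x,v)=\int_{S(x,v)}f_i$. By (3.6),

$$P\big(N_i(x,v)\ge k_i(l)\mid n_i=l\big)\le\min(1,2\pi^2/\rho_l^2).$$

Use (3.2) and substitute $v=k_i(l)/(nt)$. For $l\le n\le T$, the range of $v$ lies in $[1/T,T^2]$, and we obtain

$$E(w_{ni}\mid n_i=l)\le\frac ln\int_{1/T}^{T^2}\int\min\Big(\rho_l,\frac{2\pi^2}{\rho_l}\Big)dx\,\frac{dv}{v^2}.$$

We sum first over $n$. The negative binomial series gives

$$\sum_{n\ge l}\frac l{n^2}P(n_i=l)\le\frac1{l-1}\sum_{n\ge l}\binom{n-2}{l-2}q_i^l(1-q_i)^{n-l}=\frac{q_i}{l-1}\le\frac{2q_i}l.$$

We then sum over $l$. For $0<\pi\le1$, splitting the sum at $l=\pi^{-1/\beta}$ gives

$$\sum_{l\ge2}\frac1l\min\Big(\rho_l,\frac{2\pi^2}{\rho_l}\Big)\le2\sum_{l\ge2}\min\big(l^{-1-\beta},\pi^2l^{\beta-1}\big)\le\frac{6\pi}\beta,$$

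and the bound is trivial for $\pi=0$. Since $\int\pi(x,v)\,dx=v$, the left side of (3.8) is at most $(12q_i/\beta)\int_{1/T}^{T^2}dv/v$. This proves the claim.

By bounded convergence $E\xi_{nm}\to0$. Combining (3.3), (3.7) and (3.8), we find

$$\limsup_{T\to\infty}\frac1{\log T}\sum_{n\le T}\frac{EL_n-R^*}n\le2\varepsilon+\Big(1+\frac{36K}\beta\Big)\sum_{i>m}q_i.$$

Let $m\to\infty$ and then $\varepsilon\to0$. ∎

Finally, we show that single neighbors cannot be admitted in Theorems 2 and 3. The estimates for the groups observed only once add up to an unnormalized Hilbert kernel estimate, whose logarithmic growth was studied by Devroye and Krzyżak [3].

Let $k_i(l)=\lceil l^\alpha\rceil$ for all $l$, and let every $f_i$ be uniform on $Q$, so that $I(X;\theta)=0$. Take $q_1=3/4$, and take $q_i$ proportional to $1/(i\log^{3/2}i)$ for $i\ge2$. Let $C(1|i)=1$ for $i\ge2$, and let every other error cost $1/2$. On $Q$ we have $D_1=1/4$ and $D_j\ge3/8$ for $j\ge2$.

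The number $s$ of observations with labels above $n^2$ is binomial with mean of order $n/\sqrt{\log n}$. Two of them share a label with probability at most $n^2q_{n^2}$, which tends to $0$. Fix $x\in Q$ and $v_0>0$ with $S(x,v_0)\subset Q$. For one of these observations, let $V$ be the volume of the ball about $x$ which just reaches it, and let $U$ be the volume of the part of that ball in $Q$. Then $U$ is uniform on $(0,1)$ and $1/V\ge1/U-1/v_0$. Applying Lemma 3.5 with $t_i=1/s$, conditionally on the labels, we get with probability tending to $1$

$$\sum_{i\ge2}g_{ni}(x)\ge\frac sn\Big(\frac12\log s-\frac1{v_0}\Big).$$

The right side tends to infinity in probability. Since $D_{n1}-D_{n2}\ge\frac12\big(\sum_{i\ge2}g_{ni}-g_{n1}\big)$, Lemma 3.1 applied to $g_{n1}$ shows that $E|\{x\in Q:\hat\theta_n(x)=1\}|\to0$. Hence $\liminf EL_n\ge3/8>1/4=R^*$, and the conclusions of both theorems fail.
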